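# CONDITION NUMBERS AND OPTIMAL WEIGHTS IN NON-UNIFORM SAMPLING THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reconstruction of a trigonometric polynomial from weighted irregular samples leads to a positive definite Toeplitz system. We treat two questions about this system which Feichtinger, Gröchenig and Strohmer left open: how large its condition number is when there are large gaps, and whether their adaptive (Voronoi) weights are the best ones.

For a separated set in one dimension whose density exceeds the Nyquist rate, we show that the condition number is $e^{2\Phi}$, where $\Phi$ is the oscillation of a constrained equilibrium potential. This holds up to a factor which is polynomial in the separation and density parameters and otherwise independent of the degree. The same formula gives the lower frame bound in Beurling's sampling theorem.

For arbitrary finite sets in any fixed dimension $d$, we prove that if some weights give a condition number at most $K$, where $K\ge16$, then the adaptive weights give $O(K^{1+d/4}\log^dK)$. This order is attained, and no rule based on the Voronoi cell alone has a smaller exponent. Finally we construct local weights which achieve $O(K(\log K/\log\log K)^d)$.

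Subject Classification: 42A15, 42C15, 31A15, 65F35, 94A20

Key words: irregular sampling, Toeplitz matrix, condition number, frame bounds, adaptive weights, equilibrium measure.

## 1 Introduction

A standard way to recover a band-limited signal from irregular samples is the ACT algorithm of Feichtinger, Gröchenig and Strohmer [9]. It weights each sample by the size of its Voronoi cell and solves the resulting Toeplitz system by conjugate gradients. If all gaps are shorter than the Nyquist interval, the condition number has an explicit bound [10]. Beyond this, [9, Section 4] records two numerical observations without proof. Large gaps seem to be compensated by additional samples elsewhere, and the adaptive weights seem to minimize the condition number.

The qualitative side of the first observation is classical. A separated set of more than Nyquist density is a set of sampling [8, 3, 13], and all sets of sampling have been described by means of de Branges spaces [14]. Explicit one-sided bounds were given by Lindner [12]. Exponential rates are known for regular configurations, such as contiguous blocks of a grid [19, 2, 18]. We know of no two-sided estimate which covers general sets with large gaps and is uniform in the degree. Direct solvers [21] make the running time insensitive to the condition number, but the amplification of noise remains.

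As to the second observation, Voronoi weights give frames under maximal gap conditions in any dimension [1], and competing rules are in wide use [15]. A first-order analysis of perturbed regular grids by Wind-Andersen [22] shows that Voronoi weights do not in general give the best correction of the Gram matrix. This leaves open how much they can lose on an arbitrary set.

**The Problem**

Let $M\ge1$, and let $\mathcal P_M$ be the space of trigonometric polynomials

$$p(t)=\sum_{k\in\mathbb Z^d,\ |k|_\infty\le M}a_ke^{2\pi ik\cdot t}$$

on $\mathbb R^d/\mathbb Z^d$, with the $L^2$-norm $\|p\|$. For a set $X$ of $r$ sampling points and weights $w_x\ge0$, not all zero, the (multilevel) Toeplitz matrix $T_w$ is defined by

$$\langle T_w\mathbf a,\mathbf a\rangle=\|p\|_w^2=\sum_{x\in X}w_x|p(x)|^2 .$$

Let $A(w)$ and $B(w)$ be its smallest and largest eigenvalues, and set

$$\kappa(w)=B(w)/A(w),\qquad \kappa_*=\inf_w\kappa(w).$$

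We write $\mathbf 1$ for equal weights and $v$ for the adaptive weights. Thus $v_x$ is the volume of the Voronoi cell $V_x$, which for $d=1$ is $(t_{j+1}-t_{j-1})/2$. The letters $C,c$ denote positive constants that depend at most on $d$.

The problem is to determine $\kappa_*$ from the geometry of $X$ and to find weights which come close to it. We obtain three results.

**(I)** Let $d=1$ and measure lengths in Nyquist intervals. Suppose that the points are $q$-separated and that every interval $I$ contains at least $(1+\eta)|I|-D$ of them, where $0<q,\eta\le1\le D$. Then each of $\kappa_*$, $\kappa(v)$ and $\kappa(\mathbf 1)$ satisfies

$$|\log\kappa-2\Phi|\le C\log\frac{2D}{\eta q}. \tag{1}$$

Here $\Phi$ is obtained from a convex problem in which only the density of the samples occurs (Theorem 1). The corresponding statement holds on the real line (Corollary 1).

**(II)** For every $d$, $M$ and $X$,

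$$\kappa(v)\le C\,\kappa_*^{\,1+d/4}\log^d(2\kappa_*), \tag{2}$$

and this order is attained (Theorems 2 and 3). So the adaptive weights can miss the optimum by a power. Their exponent is nevertheless the best possible among rules that use only the Voronoi cell of a point or, for $d=1$, a fixed number of its neighbours.

**(III)** For every $d$, $M$ and $X$ with $\kappa_*\le K$, where $K\ge16$, an explicit rule that treats each cube of side $1/M$ separately gives $\kappa(w)\le C\kappa_*(\log K/\log\log K)^d$ (Theorem 4).

Several of our tools are borrowed. The constrained energy problem is due to Rakhmanov [16] and was developed by Dragnev and Saff [7]; they used it for $n$-th root asymptotics. The discretization of potentials [20] and the thinning of dense sequences [17] are familiar techniques, and localization by a window goes back at least to Beurling [3]. In (III) we use optimal designs [11] and the iteration of [6].

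## 2 The Equilibrium Density of a Sampling Set

In this section and the next, $d=1$. Put $N=2M$ and use the variable $x=Nt$. Then $\mathcal P_M$ consists of $N$-periodic functions of exponential type $\pi$, and $X$ becomes an $N$-periodic set $\Lambda\subset\mathbb R$. Unless stated otherwise, sums over $\Lambda$ and integrals extend over one period. We write $\langle x\rangle=\operatorname{dist}(x,N\mathbb Z)$.

We assume that, for some $0<q,\eta\le1\le D$,

$$|\lambda-\lambda'|\ge q\quad(\lambda\ne\lambda'),\qquad \#(\Lambda\cap I)\ge(1+\eta)|I|-D \tag{3}$$

for all bounded intervals $I\subset\mathbb R$. We set

$$H=\frac{2D}{\eta q}.$$

Every set of $r\ge2M+1$ points satisfies (3) with its own separation $q$ and with $\eta=1/N$, $D=N+1$. The case of main interest is that $q,\eta,D$ do not depend on $M$.

Spread each sample over the interval $I_\lambda=[\lambda-q/2,\lambda+q/2]$. Define the sampling density $\rho$, and the potential of a bounded periodic function $\tau$, by

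$$\rho=\frac1q\ \text{ on }\bigcup_\lambda I_\lambda,\quad \rho=0\ \text{ elsewhere},\qquad U\tau(x)=\int\log\Big|2\sin\frac{\pi(x-y)}N\Big|\,\tau(y)\,dy .$$

The function $U\tau$ is continuous. The operator $U$ annihilates constants and multiplies every other $N$-periodic exponential $e^{i\xi x}$ by $-\pi/|\xi|$.

For $0<m\le r/N$, let $\sigma_m$ minimize the energy $-\int\sigma\,U\sigma$ among all periodic $\sigma$ with mean $m$ and $0\le\sigma\le\rho$. The minimizer exists by weak compactness in $L^2$ and is unique by strict convexity. Put

$$u_m=U\sigma_m-\min U\sigma_m,\qquad u=u_1,\qquad \Phi=\max u. \tag{4}$$

Thus $\sigma_1$ is the most even way of thinning the samples, fractionally, down to the Nyquist rate.

**Lemma 1**

*(a) $u_m=0$ almost everywhere on $\{\sigma_m<\rho\}$.*

*(b) If $\tau\le\rho$ is bounded and periodic with mean $m$, and $f=U\tau+\mathrm{const}$ is nonnegative, then $u_m\le f$.*

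*(c) For each $x$, the value $u_m(x)$ is a convex nondecreasing function of $m$.*

**Proof.** (a) Moving mass from $\{\sigma_m>0\}$ to $\{\sigma_m<\rho\}$ cannot decrease the energy. Hence, almost everywhere on the second set, $U\sigma_m$ is at most its minimum over $\operatorname{supp}\sigma_m$. This is its global minimum, because $U\sigma_m$ is concave on each interval complementary to the support.

(b) Identify $x$ with $e^{2\pi ix/N}$. Up to a constant, $u_m-f$ is the logarithmic potential of the bounded density $\sigma_m-\tau$, which has total mass zero. It therefore extends continuously to the Riemann sphere and is harmonic off the circle.

On the open set where the extension is positive it is subharmonic, since there $\sigma_m=\rho\ge\tau$ almost everywhere on the circle, by (a). This open set omits the zeros of $u_m$. By the maximum principle it is empty.

(c) For convexity apply (b) to convex combinations of $\sigma_m,\sigma_{m'}$ and of $u_m,u_{m'}$. For $m<m'$, apply it to $\tau=\sigma_{m'}-(m'-m)$ and $f=u_{m'}$. ■

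In particular $\Phi$ is the value of a linear program:

$$\Phi=\min\{\max U\tau-\min U\tau:\ \tau\le\rho,\ \tau\text{ bounded with mean }1\}.$$

Let $P_y$ denote convolution with the Poisson kernel $y/(\pi(x^2+y^2))$ on $\mathbb R$. Both first derivatives of this kernel have $L^1$-norm at most $C/y$. If $\tau$ has mean zero, a comparison of Fourier coefficients gives

$$P_yU\tau-U\tau=\pi\int_0^yP_s\tau\,ds. \tag{5}$$

**Lemma 2** *Let $E$ be periodic and Lipschitz, with $|E|\le b$ and $|E'|\le b/h$. Then $g=UE'$ satisfies*

$$\|g-P_yg\|_\infty\le Cb\log(2+y/h),\qquad |g(x)-g(x')|\le Cb\log(2+|x-x'|/h).$$

**Proof.** We have $|P_sE'|\le\min(b/h,Cb/s)$, so (5) gives the first estimate. Moreover $\partial_xP_yg=-\pi\,\partial_yP_yE$ is bounded by $Cb/y$. The choice $y=|x-x'|$ gives the second estimate. ■

**Lemma 3** *Let $m\le1+\eta/2$. Then*

*(a) $u_m\le CD\log(2/(\eta q))\le CH$;*

*(b) $|u_m(x)-u_m(x')|\le C\log H$ whenever $|x-x'|\le q$.*

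**Proof.** (a) By (3), $\int_I\rho\ge(1+\eta)|I|-3D$ for every interval $I$. Put

$$F(x)=\int_0^x(\rho-1-\eta),\qquad E(x)=F(x)-\inf_{z\ge x}F(z).$$

Then $E$ is periodic, $0\le E\le3D$ and $|E'|\le4/q$. Since the infimum is nondecreasing in $x$, we also have $E'\le\rho-1-\eta$.

Choose $y=CD/\eta$ so that $|P_yE'|\le\eta/2$. Then

$$\tau=1+\eta/2+E'-P_yE'$$

has mean $1+\eta/2$ and satisfies $\tau\le\rho$. Lemma 2, with $b=3D$ and $h=3Dq/4$, gives $|U\tau|\le CD\log(2/(\eta q))$. Now apply Lemma 1(b) and (c).

(b) Since $0\le\sigma_m\le1/q$, we have $|P_s\sigma_m(x)-P_s\sigma_m(x')|\le\min(1/q,C/s)$. By (5) and part (a),

$$|u_m(x)-u_m(x')|\le C\log(2+y/q)+CHq/y .$$

Take $y=qH$. ■

The size of $\Phi$ is controlled by the *largest deficit* of samples in an interval,

$$\Delta=\sup_I\big(|I|-\#(\Lambda\cap I)\big)\le D.$$

**Proposition 1** *If $\Delta\ge4$, then*

$$\frac{c\,\Delta}{\log(H/\Delta)}\le\Phi\le C\Delta\log(H/\Delta).$$

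**Proof.** Take a convex combination of (3) and of $\#(\Lambda\cap I)\ge|I|-\Delta$. It shows that (3) also holds with $\eta\Delta/D$ and $2\Delta$ in place of $\eta$ and $D$. Lemma 3(a) now gives the upper bound.

The deficit $\Delta$ is attained on an open interval $I$ with $\Delta\le|I|\le D/\eta$. Let $\psi$ be the trapezoid of height $1$ with base $I$ and ramps of width $\Delta/4$. Then

$$\int_{\mathbb R}\psi(1-\sigma_1)\ge\int_{\mathbb R}\psi(1-\rho)\ge|I|-\frac\Delta4-\#(\Lambda\cap I)-1\ge\frac\Delta2 .$$

Let $|\partial|$ be the Fourier multiplier $|\xi|$. Since $1-\sigma_1=\pi^{-1}|\partial|u$, the left side is at most $\pi^{-1}\Phi\,\||\partial|\psi\|_{L^1(\mathbb R)}$.

The function $|\partial|\psi$ is the Hilbert transform of $\psi'$, which is a difference of two boxes of mass $1$ and width $\Delta/4$ at distance at most $|I|$. Its $L^1$-norm is therefore at most $C\log(2+|I|/\Delta)\le C\log(H/\Delta)$. ■

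## 3 Estimates of the Condition Number for Large Gaps

We first replace a fractional thinning of $\Lambda$ by a true subset. The error in the potential may be large over a full period, but it varies only logarithmically with the distance. A window will therefore remove the dependence on $M$.

**Lemma 4** *Let $0\le\sigma\le\rho$ be periodic, and let $n=\int\sigma$ be a positive integer. There is a periodic set $S\subset\Lambda$, with $n$ points per period, that contains every $\lambda$ with $\int_{I_\lambda}\sigma=1$ and has the following property. The product $G(x)=\prod_{\lambda\in S}2\sin(\pi(x-\lambda)/N)$, taken over one period, satisfies*

$$\log|G(x)|=U\sigma(x)+g(x)+\log\min\Big(1,\frac{\operatorname{dist}(x,S)}q\Big)+O(1), \tag{6}$$

*where, with an absolute positive integer $C_0$,*

$$|g(x)-g(x')|\le C_0\log(2+\langle x-x'\rangle/q). \tag{7}$$

**Proof.** Order the points of one period as $\lambda_1<\dots<\lambda_r$. Let $s_j$ be the mass of $\sigma$ on $I_{\lambda_1}\cup\dots\cup I_{\lambda_j}$, with $s_0=0$. Put $\lambda_j$ into $S$ if $\lfloor s_j\rfloor>\lfloor s_{j-1}\rfloor$. This selects $n$ points, among them all points of full mass.

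Let $\sigma_S$ equal $\rho$ on the selected intervals and $0$ elsewhere. Let $E$ be the primitive of $\sigma_S-\sigma$ that vanishes at the left end of $I_{\lambda_1}$. It is periodic, it is monotone on each $I_{\lambda_j}$, and it equals $\lfloor s_j\rfloor-s_j$ at the right end of that interval. Hence $|E|\le1$ and $|E'|\le1/q$. Lemma 2 gives (7) for $g=UE'$.

It remains to compare $\log|G|$ with $U\sigma_S=U\sigma+g$. Each $\lambda\in S$ contributes the difference between the logarithmic kernel at $\lambda$ and its mean over $I_\lambda$. If $\langle x-\lambda\rangle\ge q$, Taylor's formula bounds this difference by $Cq^2/\langle x-\lambda\rangle^2$. By separation these terms have a bounded sum.

Each of the at most two remaining points contributes $\log(\langle x-\lambda\rangle/q)+O(1)$, and only one of them can be closer to $x$ than $q/2$. This proves (6). ■

**Theorem 1** *Let $d=1$, assume (3), and define $u$ and $\Phi$ by (4).*

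*(a) For every $x$ with $\operatorname{dist}(x,\Lambda)\ge q/2$,*

$$H^{-C}e^{u(x)}\le\max_{0\ne p\in\mathcal P_M}\frac{|p(x)|}{\big(\sum_\lambda|p(\lambda)|^2\big)^{1/2}}\le H^Ce^{u(x)} .$$

*(b) Each of the numbers $\kappa_*$, $\kappa(v)$ and $\kappa(\mathbf 1)$ lies between $H^{-C}e^{2\Phi}$ and $H^Ce^{2\Phi}$.*

*The constant $C$ is absolute.*

**Proof.** *Step 1: a window.* Put $\nu=C_0+2$, $Z=12\nu H^2$ and $k=\lfloor N/Z\rfloor$. Define

$$W(z)=\left(\frac{\sin((2k+1)\pi z/N)}{(2k+1)\sin(\pi z/N)}\right)^{\nu},\qquad \omega(z)=\min(1,Z/\langle z\rangle)^2 .$$

Then $W$ has degree $\nu k$ and $W(0)=1$. Since $2k+1\ge N/Z$, we have $|W(z)|\le\min(1,Z/\langle z\rangle)^\nu$. Consequently

$$(2+\langle z\rangle/q)^{C_0}|W(z)|\le H^C\omega(z),\qquad \int\omega\le H^C,\qquad\sum_\lambda\omega(x-\lambda)\le H^C. \tag{8}$$

*Step 2: the window hardly changes the potential.* Let $n_+=N+1+2\nu k$ and $n_-=N-2\nu k$. Write $\sigma_\pm,u_\pm$ for $\sigma_m,u_m$ with $m=n_\pm/N$. We claim that

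$$u-C\le u_-\le u,\qquad u_+\le u+C\log H. \tag{9}$$

Suppose that $k\ge1$. Then $|n_\pm/N-1|\le3\nu/Z\le\eta/4$. By Lemma 1(c) and Lemma 3(a), the function $m\mapsto u_m(x)$ has Lipschitz constant at most $CH/\eta\le CH^2$ on $(0,1+\eta/4]$. This gives (9).

Suppose that $k=0$. Then $N<Z$, $u_-=u$ and $n_+=N+1\le r$. The density $(\rho-\sigma_1)/(r-N)$ has mass $1$ and is at most $1/q$. Its potential therefore oscillates by at most $C\log(2N/q)\le C\log H$. Add this density to $\sigma_1$ and apply Lemma 1(b) to obtain (9).

*Step 3: a local reconstruction formula.* Apply Lemma 4 to $\sigma_+$. For $p\in\mathcal P_M$ and fixed $x$, the function $y\mapsto p(y)W(x-y)$ has degree at most $(n_+-1)/2$. Lagrange interpolation on $S$, evaluated at $y=x$, gives

$$p(x)=\sum_{\lambda\in S}p(\lambda)W(x-\lambda)\ell_\lambda(x),\qquad \ell_\lambda(x)=\frac{\pi G(x)}{N\,G'(\lambda)\sin(\pi(x-\lambda)/N)} .$$

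Letting $x\to\lambda$ in (6) shows that $|G'(\lambda)|\ge cq^{-1}\exp(U\sigma_+(\lambda)+g(\lambda))$. Since $u_+(\lambda)\ge0$ and $\operatorname{dist}(x,S)\le\langle x-\lambda\rangle$, estimates (6) and (7) yield

$$|\ell_\lambda(x)|\le Ce^{u_+(x)}(2+\langle x-\lambda\rangle/q)^{C_0}.$$

With (8) and (9) we obtain, for all $x$ and $p$,

$$|p(x)|\le H^Ce^{u(x)}\sum_\lambda\omega(x-\lambda)|p(\lambda)|. \tag{10}$$

*Step 4: a nearly invisible polynomial.* Now apply Lemma 4 to $\sigma_-$. Since $n_-$ is even, $G$ is a trigonometric polynomial of degree $M-\nu k$. For $\operatorname{dist}(x,\Lambda)\ge q/2$ define

$$p_x(y)=G(y)\,W(y-x)\exp\big(-\min U\sigma_--g(x)\big).$$

Then $p_x\in\mathcal P_M$, and $p_x$ vanishes on $S$.

If $\lambda\in\Lambda\setminus S$, then $\sigma_-<\rho$ on a subset of $I_\lambda$ of positive measure. By Lemma 1(a), $u_-$ has a zero in $I_\lambda$. By Lemma 3(b), $u_-(\lambda)\le C\log H$. Thus (6)–(9) give, for all $\lambda\in\Lambda$ and all $y$,

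$$|p_x(x)|\ge ce^{u(x)},\qquad |p_x(\lambda)|\le H^C\omega(x-\lambda),\qquad |p_x(y)|\le H^Ce^{\Phi}\omega(x-y). \tag{11}$$

Part (a) follows from (8), (10) and (11).

*Step 5: the condition numbers.* Apply the Cauchy–Schwarz inequality to (10) and integrate. This gives

$$\int|p|^2\le H^Ce^{2\Phi}\sum_\lambda|p(\lambda)|^2 .$$

The large sieve inequality for $q$-separated points gives $\sum|p(\lambda)|^2\le(C/q)\int|p|^2$. Hence $\kappa(\mathbf 1)\le H^Ce^{2\Phi}$. All gaps lie between $q$ and $D$, so $\kappa(v)\le(D/q)\kappa(\mathbf 1)$.

For the lower bound, Lemma 3(b) provides a point $x$ with $\operatorname{dist}(x,\Lambda)\ge q/2$ and $u(x)\ge\Phi-C\log H$. Every $p\in\mathcal P_M$ satisfies $|p(x)|^2\le2\int|p|^2$. Let $w$ be any weights, and define $A(w),B(w)$ relative to $\int|p|^2dx$. Testing with $p_x$ gives

$$A(w)\le H^Ce^{-2\Phi}\max w .$$

Testing with the Dirichlet kernel centred at the heaviest point gives $B(w)\ge\max w$. Therefore $\kappa_*\ge H^{-C}e^{2\Phi}$. ■

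Since the constants do not depend on the period, the theorem passes to the real line. Let $PW$ be the space of $L^2(\mathbb R)$-functions with spectrum in $[-\pi,\pi]$. Every separated set of lower Beurling density greater than $1$ satisfies (3) for some $q,\eta,D$.

**Corollary 1** *Let $\Lambda\subset\mathbb R$ be any set that satisfies (3). For large even $N$, let $u^{(N)}$ be the potential (4) of the $N$-periodic extension of $\Lambda\cap[-N/2,N/2-1]$. Put $\Phi=\sup_x\limsup_Nu^{(N)}(x)$. Then the best constant $A$ in*

$$A\int_{\mathbb R}|f|^2\le\sum_{\lambda\in\Lambda}|f(\lambda)|^2,\qquad f\in PW,$$

*satisfies $H^{-C}e^{-2\Phi}\le A\le H^Ce^{-2\Phi}$. In particular $A\ge(\eta q/2)^{CD}$.*

**Proof.** For large $N$ the periodic sets satisfy (3) with the parameters $q$, $\eta/2$ and $4D$.

Let $\hat f\in C_c^\infty(-\pi,\pi)$. The $N$-periodizations of $f$ belong to $\mathcal P_{N/2}$ and converge to $f$ boundedly and locally uniformly. By dominated convergence, (10) holds for $f$, with $\Phi$ in place of $u(x)$ and with $\omega(z)=\min(1,Z/|z|)^2$. The argument of Step 5 and the density of such $f$ give the lower bound for $A$.

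Conversely, by Lemma 3(b) we can choose $x$ with $\operatorname{dist}(x,\Lambda)\ge q/2$ and $\limsup_N u^{(N)}(x)\ge\Phi-C\log H$. The polynomials $p_x$ have type $\pi$, and they are uniformly bounded by (11) and Lemma 3(a). Along a suitable subsequence they converge locally uniformly to a function $f\in PW$ with

$$|f(x)|\ge H^{-C}e^\Phi,\qquad |f(\lambda)|\le H^C\omega(x-\lambda).$$

Since $|f(x)|^2\le\int|f|^2$, the upper bound for $A$ follows. The last assertion follows from Lemma 3(a). ■

**Remarks**: 1. Theorem 1 makes the compensation of gaps precise. An extra sample is used to the extent that $\sigma_1$ charges it. The noise amplification for extrapolation to a point $x$ of a gap is $e^{u(x)}$, up to a factor $H^C$. By Proposition 1, the relevant quantity is the largest deficit in an interval, which may be much larger than the largest gap.

2. The circulant preconditioner of T. Chan [5], used in [9] for large gaps, does not change the exponent $2\Phi$. Its eigenvalues are the Rayleigh quotients of $T_v$ at shifted Dirichlet kernels.

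Consider an interval about the centre of such a kernel, of length $10D/\eta$ if $N\ge2/\eta$, and a full period otherwise. By (3), it contains more samples than the kernel has zeros within distance $q/2$ of it; in the second case zeros are counted modulo $N$. So one of these samples has distance at least $q/2$ from all zeros, and there the kernel is at least $H^{-C}$ times its maximum. The preconditioner thus has condition number at most $H^C$, and the preconditioned matrix again satisfies (1).

## 4 The Adaptive Weights Compared with the Optimal Weights

In Theorem 1 the choice of weights matters only through the factor $H^C$, because the points are separated. We now drop all assumptions on $X$, allow any dimension $d$, and return to the variable $t$.

Divide the torus into $M^d$ half-open cubes $Q$ of side $1/M$, called *cells*. Let $Q^*$ be the closed $2/M$-neighbourhood of $Q$ in $\mathbb R^d$. The seminorm

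$$\|p\|_X^2=M^{-d}\sum_Q\max_{x\in X\cap Q}|p(x)|^2,$$

to which empty cells contribute zero, measures what the samples can see of $p$ regardless of weights. Write $w(Q)=\sum_{x\in X\cap Q}w_x$, and let $\delta_X=\max_t\operatorname{dist}(t,X)$.

**Lemma 5** *For all $p\in\mathcal P_M$ and all weights $w$:*

*(a) $M^{-d}\sum_Q\sup_{Q^*}|p|^2\le C\|p\|^2$.*

*(b) $cM^d\max_Qw(Q)\le B(w)\le CM^d\max_Qw(Q)$.*

*(c) $\|p\|_w^2\le CB(w)\|p\|_X^2$ and, if $\kappa_*<\infty$, $\|p\|^2\le C\kappa_*\|p\|_X^2$.*

*(d) $M\delta_X\le C\log(2\kappa_*)$.*

**Proof.** (a) This is the Plancherel–Pólya inequality. Choose a Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]^d$, and put $\psi_M=M^d\psi(M\,\cdot)$. Then $p=p*\psi_M$, so $|p|^2\le C\,|p|^2*|\psi_M|$. Take suprema and sum over the cells.

(b) The upper bound follows from (a). For the lower bound divide $Q$ into $4^d$ equal subcubes and test with the Dirichlet kernel centred in the heaviest one. On this subcube the kernel is at least $cM^d$, and its squared norm is $(2M+1)^d$.

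(c) The first inequality follows from (b). It implies $\|p\|^2\le C\kappa(w)\|p\|_X^2$ for every $w$, which gives the second.

(d) We may assume that $\operatorname{dist}(0,X)=\delta_X$. Put $m=\lfloor M/2\rfloor$ and $s=8\delta_X^2/d\le2$. Let $\mathcal D_m$ be the $d$-dimensional Dirichlet kernel and $\mathcal T_m$ the Chebyshev polynomial, and define

$$p(t)=\mathcal D_m(t)\,\mathcal T_m\Big(s+\frac1d\sum_i\cos2\pi t_i\Big)\in\mathcal P_M .$$

Since $1-\cos2\pi t\ge8t^2$ for $|t|\le1/2$, the argument of $\mathcal T_m$ lies in $[-1,1]$ on $X$. Thus $\|p\|_w^2\le B(w)(2m+1)^d$. On the other hand, $\|p\|^2\ge|p(0)|^2/(2M+1)^d$. It follows that

$$\kappa(w)\ge3^{-d}\,\mathcal T_m(1+s)^2\ge c\,(1+\sqrt{2s})^{2m}.$$

This implies (d). ■

The main step is an inequality of Gagliardo–Nirenberg type which holds on arbitrary sets. A point inside a cluster may have a tiny Voronoi cell. But if $p$ is large at this point, then it is large on a whole ball, and the sampling points in the ball jointly own an ellipsoid.

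**Proposition 2** *For every finite nonempty $X$ and every $p\in\mathcal P_M$,*

$$\|p\|_X\le C\,\|p\|_v^{\,4/(d+4)}\,\|p\|^{\,d/(d+4)} . \tag{12}$$

**Proof.** Extend $X$ periodically, and let $\mathrm{pr}(y)$ be a point of $X$ nearest to $y$. Then $\|p\|_v^2=\int_{[0,1]^d}|p(\mathrm{pr}(y))|^2dy$. For a cell $Q$ put

$$s_Q=\max_{X\cap Q}|p|,\qquad J_Q=\int_{Q^*}|p(\mathrm{pr}(y))|^2dy,\qquad E_Q=\sup_{Q^*}\Big(|p|+\frac{|\nabla p|}M+\frac{\|\nabla^2p\|}{M^2}\Big).$$

Suppose that $s_Q>0$. After a translation, the maximum is attained at $0\in X$. Let $f=\operatorname{Re}(e^{i\theta}p)$ with $f(0)=s_Q$, and define

$$a=\frac{\nabla f(0)}{2M^2E_Q},\qquad R^2=|a|^2+\frac{s_Q}{2M^2E_Q}.$$

Then $|a|\le1/(2M)$ and $R\le1/M$. The ball $|z-a|\le R$ therefore lies in $Q^*$. On this ball Taylor's formula gives

$$f(z)\ge s_Q+\nabla f(0)\cdot z-M^2E_Q|z|^2=s_Q-M^2E_Q\big(|z-a|^2-|a|^2\big)\ge\frac{s_Q}2 .$$

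Consider the ellipsoid $\mathcal E=\{y:|y|+|y-a|\le R\}\subset Q^*$. Since $0\in X$, every $y\in\mathcal E$ satisfies

$$|\mathrm{pr}(y)-a|\le|\mathrm{pr}(y)-y|+|y-a|\le|y|+|y-a|\le R .$$

Hence $|p(\mathrm{pr}(y))|\ge s_Q/2$ on $\mathcal E$. All semi-axes of $\mathcal E$ are at least

$$\tfrac12\sqrt{R^2-|a|^2}=\big(s_Q/(8M^2E_Q)\big)^{1/2}.$$

So $J_Q\ge cM^{-d}s_Q^{2+d/2}E_Q^{-d/2}$. Equivalently,

$$M^{-d}s_Q^2\le C\,J_Q^{\,4/(d+4)}\big(M^{-d}E_Q^2\big)^{d/(d+4)} .$$

The sets $Q^*$ have bounded overlap, so $\sum J_Q\le C\|p\|_v^2$. Lemma 5(a), applied to $p$ and its derivatives, gives $M^{-d}\sum E_Q^2\le C\|p\|^2$. Summation over $Q$ and Hölder's inequality finish the proof. ■

**Theorem 2** *For all $d$, $M$ and $X$,*

$$\kappa(v)\le C\,\kappa_*^{\,1+d/4}\log^d(2\kappa_*).$$

**Proof.** We may assume that $\kappa_*<\infty$. Lemma 5(c) and (12) give $A(v)\ge c\,\kappa_*^{-1-d/4}$. The Voronoi cells of the points of $Q$ lie within distance $\delta_X$ of $Q$. Hence Lemma 5(b) and (d) give

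$$B(v)\le C(1+M\delta_X)^d\le C\log^d(2\kappa_*).$$ ■

## 5 Sharpness and the Limits of Nearest Neighbour Rules

Both factors in Theorem 2 are needed. The exponent is also forced on every rule that uses the same kind of information as the adaptive weights.

**Theorem 3** *Let $K\ge2$, and let $M$ be sufficiently large in terms of $K$ and $d$.*

*(a) There is a set $X$ with $\kappa_*\le CK$ and $\kappa(v)\ge cK^{1+d/4}\log^dK$.*

*(b) There is a set $X$ with $\kappa_*\le CK$ on which $\kappa(w)\ge cK^{1+d/4}$ for all weights $w$ such that $w_x$ is a function of $V_x-x$.*

*(c) Let $d=1$ and $s\ge1$. There is a set $X=\{t_j\}$ with $\kappa_*\le CK$ on which $\kappa(w)\ge cK^{5/4}$ for all weights $w$ such that $w_j$ is a function of the differences $t_{j+i}-t_j$, $|i|\le s$.*

**Proof.** Put $n=2M+1$ and measure volumes and norms in the variable $z=nt$. This does not change condition numbers. Let

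$$\varphi(z)=\frac{\sin\pi z}{n\sin(\pi z/n)},\qquad \varphi_j(z)=\prod_i\varphi(z_i-j_i),\qquad j\in\mathbb Z_n^d .$$

The $\varphi_j$ form an orthonormal basis of $\mathcal P_M$, and the coefficients of $p$ are its values on the grid $\mathbb Z_n^d$. By Lemma 5(b), $B(w)$ is comparable to the largest weight of a unit cube.

*A general estimate.* Remove a set $J$ from the grid, and add a set $Y$ of off-grid points with at most $C$ points per unit cube. Suppose that the square matrix $(\varphi_j(y))_{y\in Y,j\in J}$ has smallest singular value at least $\gamma$, where $\gamma\le1$. Then the new set satisfies

$$\kappa(\mathbf 1)\le C\gamma^{-2}. \tag{13}$$

To see this, write $p=p'+p''$ with $p''=\sum_{j\in J}p(j)\varphi_j$. The norm $\|p'\|$ is controlled by the retained grid samples, and $\gamma\|p''\|\le\|p\|_{\ell^2(Y)}+C\|p'\|$.

*A cluster with an indispensable centre.* Let $1/\varepsilon=4\lceil K^{1/4}\rceil$. Let $X_0$ be the grid with the $2d$ points $\pm e_i$ replaced by $\pm\varepsilon e_i$. The matrix in (13) then consists of $d$ diagonal blocks of size $2\times2$. Their eigenvalues are $\varphi(1-\varepsilon)\pm\varphi(1+\varepsilon)$, which tend, as $n\to\infty$, to

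$$\frac{\sin\pi\varepsilon}\pi\cdot\frac{2\varepsilon}{1-\varepsilon^2}\qquad\text{and}\qquad\frac{\sin\pi\varepsilon}\pi\cdot\frac{2}{1-\varepsilon^2}.$$

Thus we can take $\gamma=c\varepsilon^2$ for large $n$. So $\kappa_*\le CK$ for $X_0$, and hence for every set that contains $X_0$. Put

$$p_0=\alpha\varphi_0-\sum_i(\varphi_{e_i}+\varphi_{-e_i}),\qquad \alpha=\frac{\varphi(1-\varepsilon)+\varphi(1+\varepsilon)}{\varphi(\varepsilon)} .$$

Then $\|p_0\|\ge1$, $p_0$ vanishes on $X_0\setminus\{0\}$, and $|p_0(0)|=|\alpha|\le C\varepsilon^2$. The Voronoi cell of $0$ is the cube $[-\varepsilon/2,\varepsilon/2]^d$.

All further changes are made at a bounded distance from the point $z_0=(M,\dots,M)$. There $p_0\to0$ as $n\to\infty$.

*Proof of (a).* For an odd integer $L$, remove $z_0+\{1,\dots,L\}^d$ from $X_0$ and add $z_0+\{y_1,\dots,y_L\}^d$, where $y_i=L+i+\frac12$. As $n\to\infty$, the matrix in (13) becomes block diagonal. Up to signs of rows and columns, the new block is the $d$-th Kronecker power of the Cauchy matrix $\big(1/(\pi(y_i-l))\big)_{i,l=1}^L$.

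This Cauchy matrix has an inverse of norm at most $C^L$. Indeed, write

$$F(y)=\sum_l\frac{c_l}{y-l}=\frac{P(y)}{\prod_l(y-l)},\qquad\deg P<L.$$

Lagrange interpolation of $P$ at the $y_i$ gives

$$|c_l|\le\frac{(2L)^{2L-1}}{(l-1)!\,(L-l)!}\sum_i\frac{|F(y_i)|}{(i-1)!\,(L-i)!}\le C^L\max_i|F(y_i)|,$$

because $(i-1)!\,(L-i)!\ge(cL)^L$. We can therefore choose $L\ge c\log K$ and still have $\gamma\ge c\varepsilon^2$. Hence $\kappa_*\le CK$.

Now put back the centre of the removed block. This does not increase $\kappa_*$. The Voronoi cell of this point contains a ball of radius $L/4$, so $B(v)\ge cL^d$. On the other hand,

$$A(v)\le\|p_0\|_v^2=\varepsilon^d\alpha^2+o(1)\le C\varepsilon^{d+4}$$

for large $n$. This proves (a).

*Proof of (b).* Let $X=X_0\cup Y$ with $Y=z_0+(\varepsilon\mathbb Z^d\cap[0,1]^d)$. The $(1/\varepsilon-1)^d$ interior points of $Y$ have the same centred Voronoi cell as $0$. They therefore carry the weight $w_0$, and $B(w)\ge c\varepsilon^{-d}w_0$. Every single weight is at most $B(w)$. Hence, for large $n$,

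$$A(w)\le\|p_0\|_w^2\le w_0\alpha^2+B(w)\sum_{y\in Y}|p_0(y)|^2\le C\varepsilon^{d+4}B(w).$$

*Proof of (c).* Take the set from (b), and replace each point $x$ by the group $x,x+\theta,\dots,x+(s-1)\theta$. The weight of a point now depends only on its position in its group and on the distances to the two adjacent groups. So the group of $0$ has the same total weight as the group of each interior point of $Y$.

The last estimate holds again, with this total weight in place of $w_0$ and with an additional term that is at most $Cns\theta^2B(w)$. Choose $\theta$ small. ■

## 6 Nearly Optimal Weights

By Theorem 3, a better rule has to look at a cluster as a whole. It suffices to look at one cell at a time. In each cell we choose weights that control all algebraic polynomials of a moderate degree, that is, an approximately optimal design in the sense of Kiefer and Wolfowitz [11]. The averaged iteration in the next theorem, and its convexity argument, are those of Cohen, Cousins, Lee and Yang [6].

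**Theorem 4 (and Algorithm)** *Fix $k\ge1$. For each cell $Q$ with $Y=X\cap Q\ne\emptyset$, let $\Pi_Y$ be the space of restrictions to $Y$ of algebraic polynomials of total degree less than $k$. For a positive probability vector $\mu$ on $Y$ put*

$$\Gamma_\mu(x)=\max_{0\ne P\in\Pi_Y}\frac{|P(x)|^2}{\sum_{y\in Y}\mu_y|P(y)|^2}.$$

*Start from the uniform vector $\mu^{(0)}$, and compute*

$$\mu^{(i+1)}_x=\frac{\mu^{(i)}_x\,\Gamma_{\mu^{(i)}}(x)}{\dim\Pi_Y},\qquad \bar\mu=\frac1L\sum_{i=0}^{L-1}\mu^{(i)},\qquad L=\lceil\log_2(2\,\#Y)\rceil .$$

*Set $w_x=M^{-d}\bar\mu_x$. This takes $O(rk^{2d}\log2r)$ arithmetic operations.*

*Then $B(w)\le C$. For every choice $w'$ of weights, in the order of positive semidefinite matrices,*

$$\frac{T_{w'}}{B(w')}\le Ck^d\,\big(T_w+\varepsilon_k^2\,\mathrm{Id}\big),\qquad\varepsilon_k=\frac{(\pi d)^k}{k!}. \tag{14}$$

*There is a constant $C_1=C_1(d)$ with the following property. If $\kappa_*\le K$, $K\ge16$ and $k\ge C_1\log K/\log\log K$, then*

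$$\kappa(w)\le Ck^d\,\kappa_* . \tag{15}$$

**Proof.** The function $\Gamma_\mu$ is the diagonal of the reproducing kernel of $\Pi_Y$ in $\ell^2(\mu)$. Hence $\sum_x\mu_x\Gamma_\mu(x)=\dim\Pi_Y\le k^d$, and all iterates are positive probability vectors. One step costs $O(\#Y\,k^{2d})$ operations. Lemma 5(b) gives $B(w)\le C$.

As a minimum of linear functions, $1/\Gamma_\mu(x)$ is concave in $\mu$. So $\log\Gamma_\mu(x)$ is convex, and

$$\log\frac{\Gamma_{\bar\mu}(x)}{\dim\Pi_Y}\le\frac1L\sum_{i=0}^{L-1}\log\frac{\mu^{(i+1)}_x}{\mu^{(i)}_x}=\frac1L\log\frac{\mu_x^{(L)}}{\mu_x^{(0)}}\le\frac{\log\#Y}L\le\log2 .$$

Therefore $\max_Y|P|^2\le2k^d\sum_y\bar\mu_y|P(y)|^2$ for all $P\in\Pi_Y$.

Let $p\in\mathcal P_M$, and let $P$ be its Taylor polynomial of degree $k-1$ at the centre of $Q$. The remainder satisfies

$$R_Q:=\sup_Q|p-P|\le(2M)^{-k}\sum_{|\beta|=k}\frac{\sup_Q|\partial^\beta p|}{\beta!}.$$

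We have $\|\partial^\beta p\|\le(2\pi M)^k\|p\|$ and $\sum_{|\beta|=k}1/\beta!=d^k/k!$. Lemma 5(a) and the triangle inequality now give

$$\Big(M^{-d}\sum_QR_Q^2\Big)^{1/2}\le C\varepsilon_k\|p\|.$$

In each occupied cell,

$$\max_Y|p|\le\sqrt{2k^d}\,\big(\|p\|_{\ell^2(\bar\mu)}+R_Q\big)+R_Q .$$

Squaring and summing, we find $\|p\|_X^2\le Ck^d(\|p\|_w^2+\varepsilon_k^2\|p\|^2)$. Together with Lemma 5(c) this proves (14).

Comparing the smallest eigenvalues in (14) gives $1/\kappa_*\le Ck^d(A(w)+\varepsilon_k^2)$. If $C_1$ is large enough, Stirling's formula gives $Ck^d\varepsilon_k^2\le1/(2K)$. Hence $A(w)\ge c/(k^d\kappa_*)$, which proves (15). ■

**Further Discussion**:

1. Only the weights change. The matrix is still Toeplitz, and the rest of the ACT algorithm is unaffected. The standard bound for the number of conjugate gradient steps is proportional to the square root of the condition number. With the new weights this bound is within a factor $Ck^{d/2}$ of the best one that any weights can give. With the adaptive weights it can be larger than the best one by a factor of order $\kappa_*^{d/8}$.

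2. A bound for $\kappa_*$ need not be known. Let $w^{(k)}$ be the weights of Theorem 4, and take $\sum_{j\ge1}j^{-2}w^{(2^j)}$. Mixing over degrees in this way is a standard construction of Bernstein–Markov measures [4]. The largest eigenvalue remains bounded. With $K=\max(16,\kappa_*)$, result (III) holds with an additional factor $(\log\log K)^2$.

3. Inequality (14) does not require $T_w$ to be invertible. It compares every eigenvalue of $T_w$ with the corresponding eigenvalue for any competing weights, and it can be restricted to any subspace of $\mathcal P_M$. It therefore also applies to undersampled sets and to other spectra inside the cube.

4. The factor $k^d$ in (14) has the right order for tolerances of size $k^{-Ck}$. Let $M\ge4k$, and let $X$ be an equispaced grid of $k^d$ points in one cell. If $B(w)\le1$, then some point $x$ has weight at most $C(kM)^{-d}$. In each variable, multiply the normalized Dirichlet kernel of degree $\lfloor M/2\rfloor$, centred at the coordinate $x_l$ of $x$, by the $k-1$ factors
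$$\frac{\sin2\pi b(t-y)}{\sin2\pi b(x_l-y)},\qquad b=\lfloor M/(4k)\rfloor,$$
where $y$ runs over the other coordinates of the grid. The tensor product $p$ equals $1$ at $x$, vanishes on the rest of $X$, and has $\|p\|^2\le(2k)^{Ck}M^{-d}$. Testing with this $p$, and with $w'$ concentrated at $x$, shows that a factor $ck^d$ is needed.

5. Three questions remain open here. Theorem 1 has no counterpart for $d\ge2$ in this paper. Its error factor $H^C$ grows as the density approaches the Nyquist rate, so it does not characterize the sets of sampling of exactly critical density. Finally, we do not know whether the full factor $k^d$ is needed in (15).
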